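# A direct convergence proof for an on-line estimation algorithm with counting process observations

Claude

*Autonomous unpublished manuscript*

We consider a counting process whose intensity is linear in an unknown constant parameter. Spreij proved that a recursive estimator of this parameter converges almost surely, provided that the total energy of the regressors diverges, a weighted integrability condition holds, and the normalized Gram matrix has a positive definite limit. We prove both assertions of his theorem under the same assumptions, using only the defining property of an intensity and one stopping argument. Neither a convergence theorem for martingales or almost supermartingales nor Kronecker's lemma is needed.

MATHEMATICS SUBJECT CLASSIFICATION: 60G55, 60F15, 93E12.

KEY WORDS & PHRASES: counting process, recursive least squares, strong consistency, stopping time.

## 1. Introduction

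In many models for streams of events, the rate is a linear combination of observed signals with unknown coefficients. Spreij [12] proposed an algorithm that updates an estimate of these coefficients as the events arrive. Under three conditions on the signals, recalled in theorem 4.2, he showed that the estimation error and the normalized cumulative prediction error tend to zero almost surely. Further algorithms and limit distributions are studied in [13, 14].

The proof in [12] applies a convergence theorem of Robbins–Siegmund type [10, 11] to a stochastic Lyapunov function. Least squares theory offers a shorter route; see [1] for discrete time and [4] for semimartingale regression. One solves for the estimation error and applies the strong law for local martingales [9] to the noise term. This is the simplest earlier approach known to us. Its work lies in that strong law, which is obtained from a martingale convergence theorem and Kronecker's lemma.

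Our aim is a proof that needs none of these limit theorems. We keep the classical formula for the error, which reduces the problem to showing that a ratio $M_t/\Psi_t$ tends to zero. Since $\Psi_t\to\infty$, adding a constant $a$ to the denominator does not change the upper limit of this ratio. For large $a$, however, the modified ratio is unlikely ever to leave a given neighbourhood of zero. So the upper limit is zero.

The devices involved have classical sources. Weighted maximal inequalities were used to prove strong laws by Hájek and Rényi [6] and Chow [3]. Stopping a process together with an increasing process that dominates it is Lenglart's method [8]. Boundaries with a free additive constant occur in the work of Dubins and Freedman [5] on the strong law. Our contribution is to combine these ideas into a short, complete proof of Spreij's theorem. No result of those papers is assumed.

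Section 2 describes the model. In section 3 we recall the algorithm and solve it for the error. Convergence is proved in section 4, and section 5 compares the proof with the earlier ones.

## 2. Preliminary results

**2.1.** We work on a complete probability space $(\Omega,\mathcal F,P)$ with a right-continuous, complete filtration $\{\mathcal F_t\}_{t\ge0}$. Let $n$ be an adapted counting process with finitely many jumps in each bounded interval. Let $\lambda\ge0$ be its intensity, and write

$$d\overline m_t=dn_t-\lambda_t\,dt. \tag{2.1}$$

By the definition of an intensity [2, Chapter II], $E\int_0^\infty H_s\,dn_s=E\int_0^\infty H_s\lambda_s\,ds$ for every predictable $H\ge0$. This is equivalent to saying that $\overline m$ is a local martingale. Taking positive and negative parts, we get for any predictable $H$ and stopping time $\sigma$

$$E\int_0^\sigma H_s\,d\overline m_s=0\qquad\text{whenever}\qquad E\int_0^\sigma|H_s|\lambda_s\,ds<\infty. \tag{2.2}$$

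All integrals over time in this paper are pathwise Lebesgue–Stieltjes integrals.

**2.2 The model.** As in [12], the intensity has the form

$$\lambda_t=p_0^T\phi_t, \tag{2.3}$$

with $p_0\in\mathbb R^m$ unknown and $\phi$ an adapted $\mathbb R^m$-valued process. In [12] the filtration is the one generated by $n$, but this will play no role.

We make explicit the regularity presupposed there: the paths of $\phi$ have left limits and are locally square integrable. The process $\phi_{t-}$ is then predictable. It differs from $\phi_t$ at only countably many times, so the two are interchangeable in integrals with respect to $dt$. We write $|\cdot|$ for the Euclidean norm and put $\psi_t=|\phi_t|^2$.

## 3. Solution of the algorithm

**3.1 Algorithm** [12]. Starting from $\hat p_0\in\mathbb R^m$ and a symmetric positive definite matrix $R_0$, compute

$$d\hat p_t=R_t\phi_{t-}(dn_t-\phi_t^T\hat p_t\,dt), \tag{3.1}$$

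$$dR_t=-R_t\phi_t\phi_t^TR_t\,dt. \tag{3.2}$$

**3.2.** Differentiation of the inverse matrix shows that the unique solution of (3.2) is given by

$$R_t^{-1}=R_0^{-1}+\int_0^t\phi_s\phi_s^T\,ds. \tag{3.3}$$

Put

$$\tilde p_t=\hat p_t-p_0,\qquad \Psi_t=\operatorname{tr}(R_0^{-1})+\int_0^t\psi_s\,ds,\qquad M_t=\int_0^t\phi_{s-}\,d\overline m_s.$$

Since $|\phi_s|\lambda_s\le|p_0|\psi_s$, the process $M$ is well defined, and its paths are right-continuous and bounded on bounded intervals. The product rule gives

$$d(R_t^{-1}\tilde p_t)=\phi_t\phi_t^T(\hat p_t-p_0)\,dt+\phi_{t-}(dn_t-\phi_t^T\hat p_t\,dt)=\phi_{t-}\,d\overline m_t.$$

We thus arrive at the usual least squares formula

$$\tilde p_t=R_t\,(R_0^{-1}\tilde p_0+M_t). \tag{3.4}$$

## 4. Convergence proof

We first treat the noise term in (3.4). The theorem then follows path by path.

**4.1 Lemma.** *Suppose that almost surely $\Psi_t\to\infty$ and*

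$$\int_0^\infty\Psi_t^{-2}\psi_t\lambda_t\,dt<\infty. \tag{4.1}$$

*Then $M_t/\Psi_t\to0$ almost surely.*

**Proof.** Fix $\epsilon>0$ and $a>0$, and define

$$X_t=\frac{|M_t|^2}{(a+\Psi_t)^2},\qquad B_t=\int_0^t\frac{\psi_s\lambda_s}{(a+\Psi_s)^2}\,ds,\qquad H_t=\frac{2M_{t-}^T\phi_{t-}+\psi_{t-}}{(a+\Psi_t)^2}.$$

At a jump of $n$, the process $|M_t|^2$ changes by $2M_{t-}^T\phi_{t-}+\psi_{t-}$. Between jumps it changes at rate $-2M_t^T\phi_t\lambda_t$. Hence

$$d|M_t|^2=\psi_t\lambda_t\,dt+(2M_{t-}^T\phi_{t-}+\psi_{t-})\,d\overline m_t.$$

The factor $(a+\Psi_t)^{-2}$ is continuous and nonincreasing, so the product rule yields

$$X_t\le B_t+\int_0^tH_s\,d\overline m_s. \tag{4.2}$$

Let $\tau=\inf\{t:X_t+B_t>\epsilon\}$. By right continuity, $X_\tau+B_\tau\ge\epsilon$ when $\tau<\infty$. Since $B$ is continuous and $B_0=0$, we also have $B_t\le\epsilon$ for $t\le\tau$.

In order to use (2.2), let $\sigma_k=\inf\{t:t+\int_0^t|H_s|\lambda_s\,ds\ge k\}$. These bounded stopping times increase to infinity almost surely, because

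$$\int_0^t|H_s|\lambda_s\,ds\le 2a^{-2}|p_0|\,\sup_{s\le t}|M_s|\int_0^t\psi_s\,ds+B_t<\infty.$$

By (2.2), the last term of (4.2) has mean zero at time $\tau\wedge\sigma_k$. Therefore

$$\epsilon P(\tau\le\sigma_k)\le E(X_{\tau\wedge\sigma_k}+B_{\tau\wedge\sigma_k})\le2EB_{\tau\wedge\sigma_k}\le2E\min(\epsilon,B_\infty). \tag{4.3}$$

Now put $\ell=\limsup_{t\to\infty}|M_t|^2/\Psi_t^2$. As $\Psi_t\to\infty$, we also have $\ell=\limsup_{t\to\infty}X_t$, so $\ell>\epsilon$ forces $\tau<\infty$. Letting $k\to\infty$ in (4.3), we obtain

$$\epsilon P(\ell>\epsilon)\le2E\min\Big(\epsilon,\int_0^\infty\frac{\psi_s\lambda_s}{(a+\Psi_s)^2}\,ds\Big). \tag{4.4}$$

The left side does not depend on $a$. As $a\to\infty$, the integral on the right tends to zero almost surely, by (4.1) and dominated convergence. The expectation then tends to zero by bounded convergence. So $P(\ell>\epsilon)=0$ for every $\epsilon>0$. ∎

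**4.2.** The following is theorem 4.2 of [12]. The integrand of (iii) appears in the report as $\psi_s\psi_s^T$. The size of $C$ and the proof given there show that $\phi_s\phi_s^T$ is meant.

**Theorem.** *In the model of 2.2, let $\hat p$ be generated by algorithm 3.1. Suppose that almost surely*

*(i) $\Psi_t\to\infty$;*

*(ii) the vector integral $\int_0^\infty\Psi_t^{-2}\psi_t\phi_t\,dt$ is finite;*

*(iii) $\Psi_t^{-1}\int_0^t\phi_s\phi_s^T\,ds\to C$, where $C$ is a positive definite, possibly random, matrix.*

*Then almost surely*

*(a) $\hat p_t\to p_0$;*

*(b) $\Psi_t^{-1}\int_0^t(\phi_s^T\tilde p_s)^2\,ds\to0$.*

**Proof.** Multiplying the integral in (ii) by $p_0^T$ gives (4.1), so $M_t/\Psi_t\to0$ almost surely by lemma 4.1. From (3.3), (i) and (iii) we have $\Psi_t^{-1}R_t^{-1}\to C$, and hence $\Psi_tR_t\to C^{-1}$. By (3.4),

$$\tilde p_t=(\Psi_tR_t)\,\frac{R_0^{-1}\tilde p_0+M_t}{\Psi_t}\longrightarrow0,$$

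which is (a).

For (b), note that $(\phi_s^T\tilde p_s)^2\le\psi_s|\tilde p_s|^2$. Thus for $t\ge r$,

$$\Psi_t^{-1}\int_0^t(\phi_s^T\tilde p_s)^2\,ds\le\frac{\Psi_r}{\Psi_t}\sup_{s\le r}|\tilde p_s|^2+\sup_{s\ge r}|\tilde p_s|^2.$$

The first supremum is finite by (3.4). Let $t\to\infty$, using (i), and then $r\to\infty$, using (a). ∎

**4.3 Example.** Suppose that $\lambda\le K$ for a constant $K$, as happens for the regressor $\phi_t=[1,\,1+\sin t]^T$ of [12]. Since $d\Psi_t=\psi_t\,dt$, condition (4.1) holds automatically and $B_\infty\le K/a$. So (4.3) and (3.4) also give an error bound that is uniform in time. With probability at least $1-2K/(a\epsilon)$,

$$|\tilde p_t|\le\|R_t\|\,\big(|R_0^{-1}\tilde p_0|+\sqrt\epsilon\,(a+\Psi_t)\big)\qquad\text{for all }t\ge0,$$

where $\|\cdot\|$ is the operator norm.

## 5. Remarks

**5.1.** The proof in [12] quotes a convergence theorem for almost supermartingales. It then constructs a Lyapunov process, checks the hypotheses of that theorem through eigenvalue estimates, and identifies the limit by contradiction. None of these steps occurs above.

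The least squares route shares with ours formula (3.4) and the deduction in 4.2. It reaches lemma 4.1 through the auxiliary local martingale $N_t=\int_0^t\Psi_s^{-1}\,dM_s$. Written out in full, this takes three steps:

1. a stopped second moment estimate for $N$;
2. a proof that $N$ converges, by upcrossings or by a maximal inequality and the Cauchy criterion;
3. Kronecker's lemma, to return from $N$ to $M/\Psi$.

Our estimate (4.3) corresponds to the first step. The other two are replaced by letting $a\to\infty$ in (4.4).

**5.2.** In the proof of lemma 4.1, the denominator $\Psi$ only has to be positive, adapted, continuous, nondecreasing and unbounded. We may therefore replace it by the smallest eigenvalue $\gamma_t$ of $R_t^{-1}$, provided that $\gamma_t\to\infty$. We have $|\tilde p_t|\le\gamma_t^{-1}|R_0^{-1}\tilde p_0+M_t|$ and $\Psi_t\ge\gamma_t$. The same proof therefore gives (a) and (b) whenever, almost surely,

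$$\gamma_t\to\infty\qquad\text{and}\qquad\int_0^\infty\gamma_t^{-2}\psi_t\lambda_t\,dt<\infty. \tag{5.1}$$

Conditions (i)–(iii) imply (5.1), because they give $\gamma_t/\Psi_t$ a positive limit.

The converse fails. Take $\phi_t=[(1+t)^{-\alpha},\,1]^T$ with $0<\alpha<1/4$, and let $p_0$ have positive components. Then $\Psi_t\sim t$ and

$$\det R_t^{-1}\sim\Big(\frac1{1-2\alpha}-\frac1{(1-\alpha)^2}\Big)t^{2-2\alpha}.$$

Hence $\gamma_t\ge\Psi_t^{-1}\det R_t^{-1}\ge c\,t^{1-2\alpha}$ for some $c>0$ and all large $t$. As $\psi\lambda$ is bounded, (5.1) holds, although the limit in (iii) is the singular matrix $\operatorname{diag}(0,1)$. Consistency with eigenvalues of different orders is familiar in least squares theory [7], and we do not claim that (5.1) is sharp.
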